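# The optimal error exponent for edge universality of free fermions in a smooth $d$-dimensional trap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the universal edge formulas can describe the ground state of $N$ free fermions in a smooth confining potential in dimension $d\ge2$, in the semiclassical limit at a regular Fermi energy. In every such trap there is a point of the edge near which the scaled density differs by at least $cN^{-(d+1)/(6d)}$ from any approximation that varies slowly with the Fermi energy, for some Fermi energy in a shrinking window. This covers the short-time expansion to any order. The cause is a classical brake orbit, on which no nondegeneracy is assumed. The exponent is optimal: after $\lfloor d/4\rfloor$ corrections, almost every anisotropic harmonic trap attains it along the whole edge, up to a logarithmic factor. The best uniform rates are thus, up to logarithms, $N^{-1/4}$ in $d=2$ and $N^{-2/9}$ in $d=3$. Unless the orbit refocuses perfectly to first order, the lower bound for the kernel survives small adjustments of the position and width of the edge, made separately for each $N$.

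---

A cloud of cold non-interacting fermions in a trap has an edge, where the density vanishes and the local density approximation fails. In a one-dimensional harmonic trap the positions are distributed as the eigenvalues of the Gaussian Unitary Ensemble, and the edge is described by the Airy kernel. The accuracy of this description is well understood. A careless choice of the edge position gives an error $N^{-1/3}$, and the right choice reduces it to $N^{-2/3}$ [1].

In higher dimensions, Kohn and Mattsson [2] found the edge density for $d=3$. Dean, Le Doussal, Majumdar and Schehr [3] obtained the whole edge kernel for every $d$ from a short-time expansion of the propagator. They estimate the first neglected term to be of order $N^{-2/(3d)}$. Deleporte and Lambert [4] proved convergence for smooth potentials with the larger error $O(N^{-1/(3d)})$. This is the size of the contribution of one shell of the isotropic oscillator, computed by Hanin, Zelditch and Zhou [5]. As in one dimension, however, that contribution amounts to a shift of the edge. These results leave open how small the error can be made by choosing the trap, recentering, or adding terms of the expansion.

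Closed classical orbits are known to leave an imprint on averaged wavefunctions [6] and on fermion densities [7], but the usual semiclassical amplitudes diverge at turning points. For the Laplacian on a compact manifold, Jakobson and Polterovich [8] turned the contribution of geodesic loops into a rigorous lower bound in the local Weyl law, under a non-conjugacy assumption. We use their general strategy of testing the spectral function at the time of a loop.

In this Letter we compute the contribution of a periodic orbit at its turning point, allowing arbitrary degeneracy, and show that it never vanishes identically. We then show that harmonic traps attain the resulting lower bound. We first fix notation and state the results.

Let $H=-\hbar^2\Delta+V$ on $\mathbb R^d$, $d\ge2$, with $V\in C^\infty$ and $V\to\infty$ at infinity. In terms of real normalized eigenfunctions, set
$$K_\mu(x,y)=\sum_{E_k\le\mu}\psi_k(x)\psi_k(y).$$
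This is the correlation kernel of the unique ground state of $N=\operatorname{Tr}K_\mu$ fermions. Call $\mu>\min V$ *regular* if $\nabla V\ne0$ on the edge $\{V=\mu\}$. We let $\hbar\to0$, so that $N\asymp\hbar^{-d}$. For homogeneous $V$ this is equivalent to $N\to\infty$ in a fixed trap, the limit taken in [3].

At an edge point $x_0$ put $n=\nabla V(x_0)/|\nabla V(x_0)|$, $a_n=a\cdot n$, and
$$w=\big(\hbar^2/|\nabla V(x_0)|\big)^{1/3},\qquad \mathcal K_\mu(a,b)=w^dK_\mu(x_0+wa,x_0+wb).$$
For $j\in\mathbb Z$ define
$$I_j(a,b)=\int_{1+i\mathbb R}\frac{d\sigma}{2\pi i}\,\frac{\sigma^{j-1}}{(4\pi\sigma)^{d/2}}\exp\Big(-\frac{|a-b|^2}{4\sigma}-\frac{a_n+b_n}{2}\sigma+\frac{\sigma^3}{12}\Big).\tag{1}$$
The edge kernel of [3] is $\mathcal K_{\rm edge}=I_0$. Further terms of the short-time expansion lie in the complex vector space $\mathcal E$ spanned by the products $P(a,b)I_j(a,b)$, with $P$ a polynomial.

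The classical motion is $\dot x=2\xi$, $\dot\xi=-\nabla V(x)$. A *brake orbit* is a nonconstant trajectory that starts at rest at $x_0$ and is again at rest at $x_0$ at some time $T>0$. We use the theorem of Bolotin and of Gluck and Ziller, which extends that of Seifert [9]: *at every regular energy of a smooth confining potential there is a brake orbit.*

For such an orbit let
$$B=\frac{\partial x(T)}{\partial\xi(0)},\qquad D=\frac{\partial\xi(T)}{\partial\xi(0)}.$$
The linearized flow over one period fixes the flow direction $(0,n)$, so $Bn=0$ and $Dn=n$. Put
$$W=\ker B\cap n^\perp,\qquad m=\dim W\in\{0,\dots,d-1\},$$
and let $D'k$ be the projection of $Dk$ onto $n^\perp$. Call the orbit *refocusing* if $B=0$ and $D'k=k$ for all $k\in n^\perp$.

**Theorem 1 (lower bound in every trap).** *Let $\mu_0$ be regular, and let $x_0$ be the starting point of a brake orbit of energy $\mu_0$. Fix $R>0$ and put $J_\hbar=[\mu_0-\hbar^{5/6},\mu_0+\hbar^{5/6}]$.*

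*(a) Let $A_\hbar(\mu,a)$ be slowly varying: for some $\theta<1$ and all $j\ge0$, $|\partial_\mu^jA_\hbar|\le C_j\hbar^{-\theta j}$ when $\mu\in J_\hbar$ and $|a|\le R$. Then, for some $c>0$ and all small $\hbar$,*
$$\sup_{\mu\in J_\hbar}\ \sup_{|a|\le R}\big|\mathcal K_\mu(a,a)-A_\hbar(\mu,a)\big|\ \ge\ c\,\hbar^{(d+1-m)/6}\ \ge\ c\,\hbar^{(d+1)/6}.\tag{2}$$

*(b) Suppose the orbit is not refocusing, and let $\mathcal F\subset\mathcal E$ be a fixed finite-dimensional subspace. Then, for some $c>0$ and all small $\hbar$,*
$$\sup_{\mu\in J_\hbar}\ \inf_{L\in\mathcal F}\ \sup_{|a|,|b|\le R}\big|\mathcal K_\mu(a,b)-L(a,b)\big|\ \ge\ c\,\hbar^{(d+1-m)/6}.\tag{3}$$

Part (a) applies to every truncation of the short-time expansion, centered at an edge point that moves smoothly with $\mu$. Each derivative in $\mu$ then costs a factor $w^{-1}$, so $\theta=2/3$.

In part (b) the coefficients may depend arbitrarily on $N$. This includes changes of the origin, width and orientation of the edge by $O(\hbar^\delta)$ in scaled units, for any fixed $\delta>0$. Indeed, $\mathcal E$ is stable under differentiation and multiplication by polynomials. By Taylor's formula, the adjusted kernels therefore lie within $O(\hbar^d)$ of a fixed $\mathcal F$.

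**Theorem 2 (the exponents are attained).** *Let $0\le m\le d-1$ and $V=\sum_j\omega_j^2x_j^2$, with $\omega_1=\dots=\omega_{m+1}=1$. For Lebesgue almost every choice of the remaining positive frequencies, and every $\delta,R>0$,*
$$\mathcal K_\mu=\mathcal K_{\rm edge}+\sum_{1\le j\le(d-m)/4}\hbar^{2j/3}L_j+O\big(\hbar^{(d+1-m)/6}|\log\hbar|^{1+\delta}\big).\tag{4}$$
*The $L_j\in\mathcal E$ depend smoothly on $x_0$ and not on $\hbar$. The estimate is uniform for $\mu$ in compact subsets of $(0,\infty)$, for all $x_0$ with $V(x_0)=\mu$, and for $|a|,|b|\le R$.*

In these traps the orbit along the first axis has $T=\pi$ and
$$B=\operatorname{diag}\big(\omega_j^{-1}\sin2\pi\omega_j\big),\qquad D=\operatorname{diag}(\cos2\pi\omega_j).\tag{5}$$
For almost all frequencies, then, $\dim W=m$. So (2) is sharp up to the logarithm for every $d$ and every $m$. The case $m=0$ gives the best exponent possible in any smooth trap:
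$$\hbar^{(d+1)/6}\asymp N^{-(d+1)/(6d)}.$$

*Harmonic potential.* Throughout we write $\varepsilon=\hbar^{1/3}$ and $\nu=(d+1-m)/2$, so the error in question is $\varepsilon^\nu$. As in [3], we express $K_\mu$ as a Bromwich integral of the kernel $G$ of $e^{-\tau H/\hbar}$. We keep the whole contour $\tau=\varepsilon+it$, $t\in\mathbb R$. With $X=(x+y)/2$, Mehler's formula reads
$$G(x,y;\tau)=\prod_j\Big(\frac{\omega_j}{2\pi\hbar\sinh2\omega_j\tau}\Big)^{1/2}\exp\Big(-\frac{\omega_j}{\hbar}\Big[X_j^2\tanh\omega_j\tau+\frac{(x_j-y_j)^2}{4}\coth\omega_j\tau\Big]\Big).\tag{6}$$

For $u>0$ we have $\operatorname{Re}\coth(u+iv)\ge0$, $|\sinh(u+iv)|^2=\sinh^2u+\sin^2v$, and
$$\operatorname{Re}\tanh(u+iv)=\frac{\sinh u\cosh u}{\cosh^2u-\sin^2v}\ge\Big(1+\frac{\sin^2v}{\cosh^2u}\Big)\tanh u.$$
Let $x,y$ be within $Rw$ of $x_0$. Then $V(X)=\mu+O(\varepsilon^2)$, and some coordinate $|X_l|$ is bounded below. It follows that
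$$w^d\big|e^{\mu\tau/\hbar}G(x,y;\tau)\big|\le C\varepsilon^{d/2}\exp\Big(-\frac{c\sin^2\omega_lt}{\varepsilon^2}\Big)\prod_j\big(\varepsilon+|\sin2\omega_jt|\big)^{-1/2}.\tag{7}$$

Only windows of width $\varepsilon$ around the times $k\pi/\omega_l$ contribute. The window $k=0$ gives the short-time expansion. Each of the others gives $O(\varepsilon^\nu)$, with a coefficient that contains small denominators. These are summed in Section I of the Supplementary Material, which completes the proof of Theorem 2.

*General potential.* To isolate one return of the brake orbit, we use the test functions
$$\chi_\beta(\lambda)=\int\beta(t)e^{-it\lambda}\,dt,$$
with $\beta$ supported near $T$. The following is proved in Sections II and III of the Supplementary Material.

**Proposition 3.** *For any brake orbit as in Theorem 1, there are an open interval $U\subset(0,\infty)$ containing $T$, constants $S_0\in\mathbb R$ and $\gamma\ne0$, and a real cubic form $Q$ on $W$ such that, for all $\beta\in C_c^\infty(U)$,*
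$$w^d\chi_\beta\Big(\frac{H-\mu_0}{\hbar}\Big)(x_0+wa,x_0+wb)=\varepsilon^\nu e^{iS_0/\hbar}\big[\gamma\beta(T)\,\Omega(a,b)+o(1)\big]\tag{8}$$
*locally uniformly in $(a,b)$, where*
$$\Omega(a,b)=\int_We^{iQ(k)+i(a\cdot D'k-b\cdot k)}\operatorname{Ai}(a_n+|D'k|^2)\operatorname{Ai}(b_n+|k|^2)\,dk.\tag{9}$$
*The function $\Omega$ is entire, and $\Omega(a,a)\not\equiv0$. If the orbit is not refocusing, then $\Omega\notin\mathcal E$.*

For $m=0$, (9) is the universal profile $\operatorname{Ai}(a_n)\operatorname{Ai}(b_n)$. Unlike the short-time corrections, it does not decay when $a$ and $b$ separate along the edge.

*Lower bound on the edge density.* We now deduce Theorem 1. The Feynman–Kac formula bounds the heat kernel of $H-\min V$ by the free one. Hence
$$\sum_k(E_k-\min V+1)^{-d}\psi_k(x)^2\le C\hbar^{-d},\qquad |K_\mu(x,y)|\le C\hbar^{-d}(1+|\mu|)^d.\tag{10}$$

Take $\beta$ with $\beta(T)=1$, and a cutoff $\vartheta\in C_c^\infty((-1,1))$ with $0\le\vartheta\le1$ and $\vartheta=1$ near $0$. Put $\varphi_\hbar(\lambda)=-\chi_\beta'(\lambda)\vartheta(\hbar^{1/6}\lambda)$. By the spectral theorem,
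$$\chi_\beta\big((H-\mu_0)/\hbar\big)=-\int\chi_\beta'(\lambda)K_{\mu_0+\hbar\lambda}\,d\lambda.$$
Since $\chi_\beta$ is a Schwartz function, (10) shows that inserting the cutoff costs $O(\hbar^\infty)$. Thus
$$\int\varphi_\hbar(\lambda)\,\mathcal K_{\mu_0+\hbar\lambda}\,d\lambda=\varepsilon^\nu e^{iS_0/\hbar}\big[\gamma\Omega+o(1)\big].\tag{11}$$
Only energies in $J_\hbar$ occur here, and $\|\varphi_\hbar\|_{L^1}\le C$.

By analyticity there is an $a$ with $|a|\le R$ and $\Omega(a,a)\ne0$. Because $\beta$ vanishes near $0$, $\chi_\beta'$ is the $j$th derivative of a Schwartz function for every $j$. Each integration by parts against $\vartheta(\hbar^{1/6}\lambda)A_\hbar(\mu_0+\hbar\lambda,a)$ gains $\hbar^{\min(1/6,\,1-\theta)}$. Therefore
$$\int\varphi_\hbar(\lambda)A_\hbar(\mu_0+\hbar\lambda,a)\,d\lambda=O(\hbar^\infty).$$
Subtracting this from (11) at $(a,a)$ proves (2).

*Lower bound on the edge kernel.* The uniform distance to $\mathcal F$ on $\{|a|,|b|\le R\}$ is a continuous seminorm. It is positive on $\Omega$, since $\mathcal F$ is finite-dimensional, all the functions involved are entire, and $\Omega\notin\mathcal E$. Applying this seminorm to (11) and using the triangle inequality proves (3). ∎

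*Spherical and resonant traps.* Let $V=v(|x|)$ be smooth, with $v(0)=0$, $v'>0$ for $r>0$, and $v(r)/r^2$ strictly monotone. Examples are $r^4$, $r^6$ and $r^2+r^4$. Every edge point starts a radial brake orbit, and Section IV shows that it has $m=0$. Both parts of Theorem 1 therefore apply at every edge point. In $d=2$ the worst-case error is at least $cN^{-1/4}$, which exceeds the size $N^{-1/3}$ of the terms neglected in [3].

For the oscillator with frequencies $(1,\frac12,\dots,\frac12)$, (5) gives $B=0$ and $D'=-1$. Thus $m=d-1$ and the orbit is not refocusing. By (3), the bound $O(\hbar^{1/3})$ of [4] is sharp in every $d\ge2$, even after recentering and rescaling.

Some exception in Theorem 1(b) is necessary. The isotropic oscillator is refocusing, and its closed-shell kernels have expansions in $\mathcal E$ to all orders (Section I).

*Conclusion.* The short-time expansion cannot give a uniform edge approximation better than $N^{-(d+1)/(6d)}$ in any smooth trap. Almost every harmonic trap reaches this accuracy, up to a logarithmic factor, with $\lfloor d/4\rfloor$ corrections. In $d=2$ and $3$ the formula of [3] reaches it as it stands. Our lower bounds concern the worst Fermi energy in a short window, near the turning point of a brake orbit. The error can be smaller at other edge points or at special particle numbers.

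---

# Supplementary Material

We complete the proof of Theorem 2, prove Proposition 3, and compute $m$ for spherical traps.

## I. Derivation of Eq. (4) for the harmonic potential

*Choice of frequencies.* Let $\mathcal I=\{1,m+2,\dots,d\}$. For $i\in\mathcal I$ and $k\ge1$ put
$$M_{i,k}=\prod_{j\in\mathcal I\setminus\{i\}}\big|\sin(2\pi k\omega_j/\omega_i)\big|^{-1/2}.$$
The ratios in this product are smooth coordinates on the space of free frequencies. In these coordinates, the integral of $M_{i,k}$ over any bounded box is bounded uniformly in $k$. By Tonelli's theorem, almost every choice of frequencies satisfies
$$\sum_{k\ge1}\frac{M_{i,k}}{k\log^{1+\delta}(k+1)}<\infty$$
for all $i$ and all rational $\delta>0$, hence for all $\delta>0$. Fix such a choice. For $c>0$ and small $\kappa>0$ it follows that
$$\sum_{k\ge1}\frac{M_{i,k}}{k}e^{-c\kappa^2k^2}\le C\sup_k\Big[\log^{1+\delta}(k+1)\,e^{-c\kappa^2k^2}\Big]\le C|\log\kappa|^{1+\delta}.\tag{12}$$

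*Smoothing the Fermi level.* Take $\kappa=\varepsilon^{d+1}$ and $\lambda_k=(\mu-E_k)/\hbar$, and let $\mathsf N$ be the standard normal distribution function. Termwise integration of the eigenfunction expansion of $G$ gives
$$\widetilde K(x,y):=\sum_k\mathsf N(\lambda_k/\kappa)\psi_k(x)\psi_k(y)=\int_{\varepsilon+i\mathbb R}\frac{d\tau}{2\pi i\,\tau}\,e^{\kappa^2\tau^2/2+\mu\tau/\hbar}G(x,y;\tau),\tag{13}$$
$$g(x):=\sum_ke^{-\lambda_k^2/2\kappa^2}\psi_k(x)^2=\sqrt{2\pi}\,\kappa\int_{\varepsilon+i\mathbb R}\frac{d\tau}{2\pi i}\,e^{\kappa^2\tau^2/2+\mu\tau/\hbar}G(x,x;\tau).\tag{14}$$
Since $|1_{u\ge0}-\mathsf N(u)|\le e^{-u^2/2}$, the Cauchy–Schwarz inequality gives
$$|K_\mu(x,y)-\widetilde K(x,y)|\le\sqrt{g(x)g(y)}.\tag{15}$$

*Nonzero return times.* With $l$ as in (7), choose $i\in\mathcal I$ such that $\omega_i=\omega_l$. Split the contour into the cells
$$t=t_k+\varepsilon s,\qquad t_k=k\pi/\omega_i,\qquad |\varepsilon s|\le\pi/(2\omega_i),\qquad k\in\mathbb Z.$$
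On each cell the exponential in (7) is at most $e^{-cs^2}$. For $k\ne0$ and $j\in\mathcal I\setminus\{i\}$ we use
$$|\sin2\omega_jt_k|\le C(1+|s|)\big(\varepsilon+|\sin2\omega_jt|\big).$$
Each of the remaining $m+1$ factors in (7) is at most $\varepsilon^{-1/2}$. Hence
$$\int_{\text{cell }k}w^d\big|e^{\mu\tau/\hbar}G\big|\,dt\le C\varepsilon^{d/2}\,\varepsilon^{-(m+1)/2}\,\varepsilon\,M_{i,|k|}=C\varepsilon^\nu M_{i,|k|}.$$

On this cell $|\tau|\ge c|k|$ and $|e^{\kappa^2\tau^2/2}|\le Ce^{-c\kappa^2k^2}$. We also have $\kappa e^{-c\kappa^2k^2}\le C|k|^{-1}e^{-c\kappa^2k^2/2}$. By (12), the cells with $k\ne0$ contribute $O(\varepsilon^\nu|\log\varepsilon|^{1+\delta})$ to both $w^d\widetilde K$ and $w^dg$.

*The short-time cell.* For $k=0$, (7) is at most $Ce^{-cs^2}$, so this cell contributes $O(\kappa\varepsilon)$ to $w^dg$. By (15), it only remains to expand its contribution to (13).

We may replace $e^{\kappa^2\tau^2/2}$ by $1$ and restrict to $|s|\le|\log\varepsilon|$, at a total cost $O(\kappa^2)$. Substitute
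$$\tau=\varepsilon|\nabla V(x_0)|^{-2/3}\sigma,\qquad x=x_0+wa,\qquad y=x_0+wb$$
in (6), and expand the hyperbolic functions. Use $V(x_0)=\mu$ and $\sum_j\omega_j^4x_{0,j}^2=|\nabla V(x_0)|^2/4$. After multiplication by $w^d$, the integrand becomes that of $I_0$ times
$$1+\sum_{1\le j<J}\varepsilon^{2j}P_j(a,b,\sigma;x_0)+O\big(\varepsilon^{2J}|\sigma|^{C_J}\big).$$
Here $J$ is arbitrary, and the $P_j$ are polynomials in $(a,b,\sigma)$ with coefficients smooth in $x_0$.

The integrand of $I_0$ has Gaussian decay in $\operatorname{Im}\sigma$. We can therefore restore the full vertical line and move it to $1+i\mathbb R$. Each $P_j$ then produces an element $L_j$ of $\mathcal E$. Terms with $2j\ge\nu$, that is with $4j>d-m$, are absorbed in the error. This proves Theorem 2. ∎

*Closed isotropic shells.* For $V=|x|^2$, place $\mu$ midway between two levels, so that every $\lambda_k$ is an odd integer. Expanding $1/\sinh\tau=2\sum_{j\ge0}e^{-(2j+1)\tau}$ gives a one-period formula of the type used in [5]:
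$$K_\mu=\int_{\varepsilon-i\pi/2}^{\varepsilon+i\pi/2}\frac{d\tau}{2\pi i\sinh\tau}\,e^{\mu\tau/\hbar}G.$$
Only the short-time cell is present, and the argument above expands it in $\mathcal E$ to all orders.

## II. Derivation of the brake orbit term, Eqs. (8) and (9)

Translate so that $x_0=0$. Dividing $H$ by $|\nabla V(0)|$ rescales $\hbar$, time and $B$ by constants, and leaves $w$ and $D$ unchanged. We may thus assume $\nabla V(0)=n$ and $w=\varepsilon^2$.

*The propagator near time $T$.* Let $\Gamma=\partial\xi(T)/\partial x(0)$. The linearized flow is symplectic, so $(\Gamma,D)$ has rank $d$ and $\Gamma D^{\mathsf T}$ is symmetric. Consequently
$$(\Gamma+iD)(\Gamma+iD)^*=\Gamma\Gamma^{\mathsf T}+DD^{\mathsf T}>0.$$
The polynomial $\rho\mapsto\det(\Gamma+\rho D)$ is therefore nonzero. Fix a real $\rho$ at which it does not vanish.

Consider the trajectory that starts at $(y,\eta+\rho y)$. Let $E$ be its energy and $(x,\xi)$ its state at time $t$. By the choice of $\rho$, the variables $(t,\xi,\eta)$ are coordinates on this family near $(T,0,0)$. Let $\zeta$ be a cutoff with small support, equal to $1$ near $0$.

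We apply the WKB theorem in the momentum representation [10]. It states that, uniformly for $(t,\eta)$ near $(T,0)$, the unitary semiclassical Fourier transform of
$$e^{-itH/\hbar}\big[\zeta(y)\,e^{i(y\cdot\eta+\rho|y|^2/2)/\hbar}\big]$$
equals $\alpha(t,\xi,\eta;\hbar)e^{iS(t,\xi,\eta)/\hbar}+O_{L^2}(\hbar^\infty)$. The amplitude $\alpha\sim\sum_j\hbar^j\alpha_j$ is smooth, is supported where $y\in\operatorname{supp}\zeta$, and has $\alpha_0(T,0,0)\ne0$. The phase is real and satisfies
$$dS=-E\,dt-x\cdot d\xi+y\cdot d\eta.\tag{16}$$
The growth of $V$ is irrelevant here. The approximate solution can be taken compactly supported in $x$, and Duhamel's formula bounds the error.

For $f\in C_c^\infty$ put $f_\hbar=w^{-d/2}f(\cdot/w)$. Its semiclassical Fourier transform is $\varepsilon^{-d/2}\hat f(\xi/\varepsilon)$. For $g\in C_c^\infty$ and small $\hbar$,
$$g_\hbar=\zeta\,e^{i\rho|y|^2/2\hbar}(g^\varepsilon)_\hbar,\qquad g^\varepsilon(b)=e^{-i\rho\varepsilon|b|^2/2}g(b),$$
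and $g^\varepsilon\to g$ in $C_c^\infty$. Decompose $(g^\varepsilon)_\hbar$ into plane waves. Momenta outside a fixed small ball contribute $O(\hbar^\infty)$, so we may include in $\alpha$ a cutoff in $\eta$. With $\Phi=S+\mu_0t$ we obtain
$$\Big\langle f_\hbar,\chi_\beta\Big(\frac{H-\mu_0}{\hbar}\Big)g_\hbar\Big\rangle=\frac{\varepsilon^{-5d/2}}{(2\pi)^{d/2}}\int e^{i\Phi/\hbar}\,\beta\,\alpha\,\overline{\hat f(\xi/\varepsilon)}\,\widehat{g^\varepsilon}(\eta/\varepsilon)\,dt\,d\xi\,d\eta+O(\hbar^\infty).\tag{17}$$

*The degenerate directions.* By (16), $(T,0,0)$ is a critical point of $\Phi$. Take it as the origin, and let $S_0$ be the critical value.

A variation $(s,p,q)$ of $(t,\xi,\eta)$ lies in the kernel $Z$ of the Hessian exactly when $\delta E=0$ and $\delta x=\delta y=0$. If $\delta y=0$, then $\delta E=0$, $\delta x=Bq$ and $\delta\xi=Dq-sn$, because the orbit is at rest at times $0$ and $T$. Thus
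$$Z=\{(s,p,q):\ Bq=0,\ p=Dq-sn\},\qquad\dim Z=m+2.\tag{18}$$
The projection $(s,p,q)\mapsto(p,q)$ is injective on $Z$.

Write the integration variable as $v+u$, with $v\in Z$ and $u\in Z^\perp$, and put $r=\dim Z^\perp=2d-1-m$. Shrink $U$ and the cutoffs so that $u\mapsto\Phi(v+u)$ has a single critical point $u(v)$, which is nondegenerate. If $\Phi_3$ is the cubic Taylor term of $\Phi$, then
$$u(v)=O(|v|^2),\qquad\Phi(v+u(v))=S_0+\Phi_3(v)+O(|v|^4).\tag{19}$$

*Stationary phase.* Derivatives of order $j$ of the amplitude in (17) are bounded by
$$C\varepsilon^{-j}\big(1+|(\xi,\eta)|/\varepsilon\big)^{-M}$$
for every $M$. At the point $v+u(v)$ we have $|(\xi,\eta)|\ge c|v|$, by the injectivity noted above.

Apply stationary phase in $u$, uniformly in $v$ [11]. The $j$th term of the expansion is $\hbar^{r/2+j}$ times the phase factor and a differential operator of order $2j$ applied to the amplitude at $u(v)$. It is therefore
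$$O\big(\hbar^{r/2}\varepsilon^j(1+|v|/\varepsilon)^{-M}\big).$$
The remainder after $J$ terms is at most $C\hbar^J$ times the $C^{2J}$ norm of the amplitude. This is $O(\varepsilon^J)$, which is negligible for large $J$.

Now replace $v$ by $\varepsilon v$. The total power of $\varepsilon$ in (17) is
$$-\frac{5d}{2}+\frac{3r}{2}+m+2=\frac{d+1-m}{2}=\nu.$$
Let $\Omega_\hbar^\beta$ be the left side of (8) divided by $\varepsilon^\nu e^{iS_0/\hbar}$. By (19) and dominated convergence,
$$\Omega_\hbar^\beta(a,b)\ \longrightarrow\ \gamma_0\,\beta(T)\int_Ze^{i\Phi_3(v)}e^{i(a\cdot p-b\cdot q)}\,dv,\qquad\gamma_0\ne0,\tag{20}$$
when tested against $\overline{f(a)}g(b)$.

For supports in a fixed ball, these bounds use only finitely many derivatives of $f$ and $g$. Taking $f$ and $g$ to be cut-off plane waves shows that $\Omega_\hbar^\beta$ is bounded in $H^{-M}_{\rm loc}(\mathbb R^{2d})$ for some $M$.

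*Uniform convergence.* Let $\mathcal L=-\Delta+\varepsilon^{-2}(V(\varepsilon^2a)-\mu_0)$. Its potential converges to $a_n$ in $C^\infty_{\rm loc}$. In scaled variables $H-\mu_0=\varepsilon^2\mathcal L$, and $\lambda\chi_\beta(\lambda)=\chi_{-i\beta'}(\lambda)$. Hence
$$\mathcal L_a\Omega_\hbar^\beta=\mathcal L_b\Omega_\hbar^\beta=\varepsilon\,\Omega_\hbar^{-i\beta'}.\tag{21}$$

For balls $O\Subset O'$ in $\mathbb R^{2d}$, the interior elliptic estimate for $\mathcal L_a+\mathcal L_b$ and the $H^{-M}$ bound give
$$\|\Omega_\hbar^\beta\|_{C^1(O)}\le C+C\varepsilon\,\|\Omega_\hbar^{-i\beta'}\|_{C^0(O')}.$$
By (10), $\Omega_\hbar^\beta=O(\varepsilon^{-\nu-d})$ uniformly in $(a,b)$, for every $\beta$. Iterating the last inequality more than $\nu+d$ times shows that $\Omega_\hbar^\beta$ is locally bounded in $C^1$. By the Arzelà–Ascoli theorem, the convergence in (20) is locally uniform. By (21), the limit is annihilated by $-\Delta_a+a_n$ and by $-\Delta_b+b_n$.

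*Identification of the limit.* Since $Bn=0$ and $Dn=n$, the space (18) has linear coordinates $(k,p_n,q_n)\in W\times\mathbb R^2$, with
$$p=D'k+p_nn,\qquad q=k+q_nn.$$
After Fourier transformation, the two equations for the limit become
$$\partial_{p_n}\Phi_3=p_n^2+|D'k|^2,\qquad\partial_{q_n}\Phi_3=-q_n^2-|k|^2.$$
Therefore, for some real cubic form $Q$,
$$\Phi_3|_Z=\frac{p_n^3}{3}+|D'k|^2p_n-\frac{q_n^3}{3}-|k|^2q_n+Q(k).$$
We integrate over $p_n$ and $q_n$ in (20), using $\int e^{i(p^3/3+zp)}dp=2\pi\operatorname{Ai}(z)$. This gives (8) and (9).

## III. Non-vanishing of the brake orbit term

The factor $\operatorname{Ai}(b_n+|k|^2)$ decays like $e^{-c|k|^3}$, locally uniformly for complex $b_n$. So $\Omega$ is entire. The functions $I_j$ are entire as well, by the Gaussian decay of the integrand in (1).

*The diagonal is not identically zero.* Suppose that $\Omega(a,a)=0$ for all $a=a_\perp+zn$. Integrating over $a_\perp\in n^\perp$ against $e^{-\delta^2|a_\perp|^2/2}$ gives
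$$\int_We^{-|D'k-k|^2/2\delta^2}e^{iQ(k)}\operatorname{Ai}(z+|D'k|^2)\operatorname{Ai}(z+|k|^2)\,dk=0.$$
Let $W_0=\{k\in W:D'k=k\}$ and $m_0=\dim W_0$. Divide by $\delta^{m-m_0}$ and let $\delta\to0$. This yields
$$\int_{W_0}e^{iQ(k)}\operatorname{Ai}(z+|k|^2)^2\,dk=0\qquad\text{for all real }z.$$

For $\tau>0$, the integral $\int e^{\tau z}\operatorname{Ai}(z)^2dz$ is finite and positive. Multiplying by $e^{\tau z}$ and integrating in $z$, we get
$$\int_{W_0}e^{iQ(k)-\tau|k|^2}\,dk=0\qquad\text{for all }\tau>0.$$
But this integral is asymptotic to $(\pi/\tau)^{m_0/2}$ as $\tau\to\infty$, a contradiction. (An integral over the zero space means evaluation at $0$.)

*The orbit term is not a short-time correction.* Suppose that $\Omega\in\mathcal E$. We show that the orbit is refocusing.

On the line $\sigma=1+is$, the exponential in (1) has modulus
$$\exp\Big(-\frac{|a-b|^2}{4(1+s^2)}-\frac{s^2}{4}-\frac{a_n+b_n}{2}+\frac1{12}\Big)\le C(a_n,b_n)\,e^{-s^2/8-|a-b|/\sqrt8}.$$
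Hence $\Omega(a,b+te)\to0$ as $t\to\infty$, for every nonzero $e\in n^\perp$. If $W\ne n^\perp$, choose such an $e$ orthogonal to $W$. By (9), $\Omega(a,b+te)$ is then independent of $t$. So $\Omega\equiv0$, which we have just excluded. Thus $W=n^\perp$, that is, $B=0$.

Next, each $I_j$ is invariant under simultaneous tangential translations of $a$ and $b$. So for some $J\ge1$ and all $e\in n^\perp$,
$$(e\cdot\nabla_a+e\cdot\nabla_b)^J\Omega=0.$$
By (9) and Fourier inversion in $b_\perp$,
$$\big(e\cdot(D'k-k)\big)^J\operatorname{Ai}(a_n+|D'k|^2)\operatorname{Ai}(b_n+|k|^2)=0$$
for all $k$, $a_n$ and $b_n$. At $a_n=b_n=0$ both Airy factors are positive. Hence $D'k=k$, and the orbit is refocusing. This completes the proof of Proposition 3. ∎

## IV. The radial orbit in a spherical potential

Let $v$ be as in the main text, with $v(r_0)=\mu_0$. Let $r(t)$ be the signed coordinate along a radial orbit. It starts at $r_0$, first vanishes at $T/4$, and is odd about that time.

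Transverse variations satisfy
$$\ddot y=-2\,\frac{v'(|r|)}{|r|}\,y.\tag{22}$$
The coefficient is smooth, $T/2$-periodic, and even about $T/4$. The function $r$ is one solution. Let $y$ be the solution with $y(0)=0$ and $\dot y(0)=1$. On $n^\perp$, the matrix $B$ is multiplication by $2y(T)$.

Write $y=\alpha r+y_e$, with $y_e$ even about $T/4$. Then $y(T/2)=-2\alpha r_0$. The transfer matrix of (22) over a time $T/2$ has determinant $1$ and sends $(r_0,0)$ to $(-r_0,0)$. It is therefore triangular with both diagonal entries $-1$, and squaring it gives $y(T)=4\alpha r_0$.

It remains to show that $\alpha\ne0$. The Wronskian is $r\dot y-\dot ry=r_0$, and $\dot r=-2\sqrt{\mu_0-v(r)}$ for $0<t<T/4$. Hence
$$\frac yr=\frac{r_0}{2}\int_r^{r_0}\frac{du}{u^2\sqrt{\mu_0-v(u)}}.$$
As $r\to0$, the left side is $y(T/4)/r+\alpha+O(r)$.

For the harmonic potential $v_0(u)=\mu_0u^2/r_0^2$, the integral equals $\sqrt{r_0^2-r^2}/(r_0r\sqrt{\mu_0})$, whose expansion has no constant term. Subtracting it gives
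$$\alpha=\frac{r_0}{2}\int_0^{r_0}\Big[\frac1{\sqrt{\mu_0-v(u)}}-\frac1{\sqrt{\mu_0-v_0(u)}}\Big]\frac{du}{u^2}.$$
Since $v(u)/u^2$ is strictly monotone, $v-v_0$ has a strict constant sign on $(0,r_0)$. So $\alpha\ne0$ and $m=0$. In particular, the orbit is not refocusing. ∎
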